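\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rc}{\mathcal{R}^{\mathrm{const}}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sched}}}
\newcommand{\bopt}{\bm\beta^{\mathrm{opt}}}

\begin{document}
\title{The Limits of Tuning the Stability Constant\\ in Smoothed Sign Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{wang2024} relate smoothed sign descent for quadratically parameterized regression to a mirror potential of $\ell_{3/2}$ type. For data that split into blocks of two features, they show that tuning the stability constant $\varepsilon$ lowers a bound on the KKT error. We determine how much tuning can achieve. We construct a dataset with $D$ features on which, for every initialization scale and every time-varying schedule of $\varepsilon$, the $\ell_{3/2}$ potential of the learned interpolator exceeds the minimum by a factor $\Omega(D^{1/6}/\sqrt{\ln D})$. The bound is tight up to a constant, and the matching upper bound is attained in the gradient descent limit. Thus, in the worst case, no schedule approximates the potential of smoothed sign descent better than gradient descent does. For constant $\varepsilon$, the same lower bound holds on block data with two examples. In contrast, periodic schedules drive the KKT error to zero on all block data. We obtain the sharp order for every $\ell_p$ potential with $1<p<2$.
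\end{abstract}

\section{Introduction}
An overparameterized regression problem has many interpolating solutions, and the optimizer decides which one is learned. For gradient descent (GD) on a diagonal linear network, mirror descent (MD) describes this choice exactly. The limit minimizes a potential that moves from the $\ell_1$ norm to the squared $\ell_2$ norm as the initialization scale $\alpha$ grows \citep{woodworth2020}.

\citet{wang2024} carry this viewpoint over to smoothed sign descent, the version of Adam without moving averages, which replaces each gradient component $z$ by $z/(|z|+\varepsilon)$. They find a potential close to $\frac23\|\bm\beta\|_{3/2}^{3/2}$. When different examples use disjoint pairs of features, they bound the error in the associated KKT conditions, and their bound decreases in $\varepsilon$ on an interval. This suggests using $\varepsilon$ to steer the algorithm toward the minimizer of its own potential.

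Their bound does not reach zero on that interval, and there are several natural ways to try to do better. One could leave the interval, tune $\alpha$ jointly with $\varepsilon$, or change $\varepsilon$ during training. One would also like to allow large blocks and overlapping examples. We allow all of these and let the tuner see the data. We measure the outcome by the ratio of $\|\bm\beta^\infty\|_{3/2}^{3/2}$ to its minimum over all interpolators. The worst-case value of the best achievable ratio with $D$ features turns out to be as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & best constant $\varepsilon$ & best schedule $\varepsilon(t)$\\ \hline
block data & $\Theta(D^{1/6}/\sqrt{\ln D})$ & $1$\\
all data & $\Theta(D^{1/6}/\sqrt{\ln D})$ & $\Theta(D^{1/6}/\sqrt{\ln D})$
\end{tabular}
\end{center}
The lower right entry is the main result. It requires a single dataset that defeats every schedule, although schedules are powerful enough to solve every block problem.

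We make the following contributions.
\begin{itemize}
\item We prove the lower bound for arbitrary schedules. It also covers coordinate-wise clipping and every other update in the class of Definition~\ref{def:rule} (Theorem~\ref{thm:lower}).
\item We prove a matching upper bound on all data, using GD or a large constant $\varepsilon$ with tuned $\alpha$ (Theorem~\ref{thm:upper}).
\item On block data, we show that two examples defeat every constant $\varepsilon$, while one sequence of periodic schedules approaches the exact minimizer on every dataset (Theorems~\ref{thm:blocklower} and~\ref{thm:periodic}).
\item We transfer the lower bounds to the KKT error. We also show that, among $\ell_p$ norms with $1\le p<\infty$, tuning achieves a dimension-free ratio only for $p=1$ and $p=2$ (Corollaries~\ref{cor:kkt} and~\ref{cor:allp}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} gives the construction and the results, and Section~\ref{sec:conclusion} records what remains open. The appendices contain the proofs.

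\section{Related Work}\label{sec:related}
The closest work is that of \citet{wang2024}. We take from it the model, the block structure, the potential, the KKT error and the question of tuning $\varepsilon$. Lemma~\ref{lem:basic} extends its sign, monotonicity and comparison lemmas for a single block. Our results are consistent with its bounds for blocks of size two, and delimit their possible extensions. For separable classification, \citet{fan2026} study how a fixed $\varepsilon$ moves Adam between two implicit biases, and \citet{xwang2026} show that annealing $\varepsilon$ selects the bias of smoothed sign descent. We work in regression and bound what the whole class of schedules can select.

Several studies show that an optimizer need not minimize the expected regularizer. \citet{wilson2017} construct least-squares problems on which adaptive methods choose poor interpolators. \citet{gunasekar2018} show that steepest descent in a non-Euclidean norm can miss the minimum-norm solution. \citet{vardi2021} rule out nontrivial regularizers for GD on a ReLU neuron, and \citet{gronich2026} obtain a result of this kind for Adam in classification. Our lower bound is quantitative, and the dataset is fixed before the update rule and its hyperparameters are chosen.

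For GD on diagonal networks, \citet{woodworth2020} and \citet{wind2023} quantify the approach to the $\ell_1$ solution. \citet{zhang2025} calibrate $\alpha$ to an effective exponent $p$. \citet{chou2023} point out that tuning $\alpha$ carries no guarantee of $\ell_p$ minimization for $1<p<2$, and obtain one by changing the parameterization. Our theorems give the order of the worst-case $\ell_p$ ratio of tuned GD, which to our knowledge is also new.

\citet{jacobs2026a} develop a mirror description of the power-law updates $\operatorname{sgn}(z)|z|^\gamma$, which our periodic schedules imitate. \citet{jacobs2026b} derive an $\ell_{3/2}$ bias on general data for a large-noise model of stochastic sign descent. Their noise is added to the gradient in the regression parameter, so each weight is smoothed at its own scale. Theorem~\ref{thm:lower} shows that a stability constant shared by all weights cannot reproduce this effect.

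\section{Tuning Smoothed Sign Descent}\label{sec:main}
\subsection{Background}
Let $X\in\mathbb R^{N\times D}$ and let $\bm y\ne\bm0$ lie in the range of $X$. We write $\bm w=(\bm u,\bm v)$ and
\[
\bm\beta=\bm u\odot\bm u-\bm v\odot\bm v,\qquad \bm r=\bm y-X\bm\beta,\qquad L(\bm w)=\tfrac14\|\bm r\|_2^2,\qquad \bm g=X^\top\bm r.
\]
Here $\bm u,\bm v$ are the weights called $\bm w^+,\bm w^-$ by \citet{wang2024}. Since $\partial L/\partial u_i=-u_ig_i$ and $\partial L/\partial v_i=v_ig_i$, continuous-time smoothed sign descent is
\begin{equation}\label{eq:flow}
u_i'=\psi_t(u_ig_i),\qquad v_i'=-\psi_t(v_ig_i),\qquad u_i(0)=v_i(0)=\alpha>0,
\end{equation}
with $\psi_t(z)=z/(|z|+\varepsilon)$. The choice $\psi_t(z)=z$ gives GD, which we also take in continuous time.

We call $(X,\bm y)$ \emph{block data} if all labels are nonzero and every column of $X$ has at most one nonzero entry. Apart from allowing zero columns, which never move, this is Assumption~3.2 of \citet{wang2024}. On such data their potential is $\frac23\sum_i(|\beta_i|+\min\{u_i,v_i\}^2)^{3/2}$, where $\min\{u_i,v_i\}\le\alpha$. Their KKT error is
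\begin{equation}\label{eq:delta}
\delta=\min_{\bm\nu\in\mathbb R^N}\|\bm\phi-X^\top\bm\nu\|_2,\qquad
\phi_i=\operatorname{sgn}(\beta_i^\infty)\big(\max\{u_i^\infty,v_i^\infty\}-\alpha\big),
\end{equation}
where the superscript $\infty$ denotes the limit in time. We use the same formula on general data.

\subsection{Problem Setup}
A \emph{schedule} is a measurable function $\varepsilon(t)>0$ such that $1/\varepsilon(t)$ is locally bounded. Our main lower bound applies to a larger class of updates.

\begin{definition}[Compressive rule]\label{def:rule}
A family of functions $\psi_t:\mathbb R\to\mathbb R$, measurable in $t$, is a compressive rule if each $\psi_t$ is odd and non-decreasing, $\psi_t(z)/z$ is non-increasing on $z>0$, and $\sup_{z>0}\psi_t(z)/z$ is locally bounded in $t$.
\end{definition}

Examples include $z/(|z|+\varepsilon(t))$, $z/\sqrt{z^2+\varepsilon(t)}$, coordinate-wise clipping and GD, each with any locally bounded learning rate. Choosing the rule by feedback from the iterates adds nothing, because along a given run the choice is a function of time.

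A run is \emph{interpolating} if $\bm\beta(t)$ converges to a solution of $X\bm\beta=\bm y$. Let $\bopt$ be a solution of least $\ell_p$ norm. We define
\[
\Rs_p(X,\bm y)=\inf\frac{\|\bm\beta^\infty\|_p^p}{\|\bopt\|_p^p},
\]
where the infimum is over all $\alpha>0$ and all schedules that give an interpolating run. Restricting to constant schedules defines $\Rc_p\ge\Rs_p$. We ask two questions.
\begin{enumerate}
\item How large can these ratios be with $D$ features?
\item When does a schedule do better than a constant?
\end{enumerate}

\subsection{Main Results}
For $1<p<2$, the answers are expressed through
\[
B_p(D)=\frac{D^{(p-1)(2-p)/p}}{(\ln D)^{2-p}},\qquad\text{so that}\qquad B_{3/2}(D)=\frac{D^{1/6}}{\sqrt{\ln D}}.
\]
The positive constants $c_p,C_p$, and those implicit in $\asymp$, depend only on $p$.

\subsubsection{A Dataset That Defeats Every Schedule}\label{sec:lower}
The results of this section are proved in Appendix~\ref{app:A}. By the \emph{equation} $\langle\bm a,\bm\beta\rangle=1$ \emph{with weight} $M$ we mean the example $(\sqrt M\bm a,\sqrt M)$. Its normalized residual is $\rho=1-\langle\bm a,\bm\beta\rangle$, and it contributes $M\rho\,\bm a$ to $\bm g$.

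Fix integers $n\ge m\ge2$, $\ell\ge1$ and $\kappa\in\{1,\ell\}$. Set $\Gamma=6n^3\ell$ and $M_k=\Gamma^{2(n-k)}$. The dataset has two parts, which use disjoint features. The \emph{hub system} consists of the equations
\begin{equation}\label{eq:hub}
\beta_\star+\sum_{i=1}^m\beta_{0,i}=1\quad(\text{weight }M_0),\qquad
\beta_\star+m\beta_k=1\quad(\text{weight }M_k),\quad k=1,\dots,n.
\end{equation}
We call $\beta_\star$ the \emph{hub} and the other $m+n$ features the \emph{spokes}. The second part consists of $n$ \emph{timers}. Timer $k$ has its own \emph{lead} feature and its own $\kappa\ell$ \emph{weak} features, and is the single equation
\begin{equation}\label{eq:timer}
m\beta_{\mathrm{lead}}+\frac m\ell\sum_{i=1}^{\kappa\ell}\beta_{\mathrm{weak},i}=1\quad(\text{weight }\Gamma M_k).
\end{equation}
Its weight lies between those of hub equations $k-1$ and $k$. There are $2n+1$ examples and $1+m+2n+n\kappa\ell$ features. Setting every spoke and lead to $1/m$ and all other features to zero solves all equations. Hence
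\begin{equation}\label{eq:opt}
\|\bopt\|_p^p\le3n\,m^{-p}.
\end{equation}

The dataset forces a choice. A rule that treats gradients of very different sizes alike fits the hub equations in parallel, but it also activates the many weak features. A rule that keeps the weak features small must fit the hub equations one after another. Each equation then pushes the hub a little, and the pushes add up. In both cases the result is much more expensive than \eqref{eq:opt}.

To make this precise, call $h_i=m(u_i^2-\alpha^2)$ the \emph{level} of feature $i$. Features with equal columns evolve identically, so we write $\beta_0$ and $\beta_{\mathrm{weak}}$ for their common values. In an interpolating run, a timer is \emph{clean} if the share $m\kappa\beta_{\mathrm{weak}}^\infty$ of its weak features is at most $1/32$, and \emph{dirty} otherwise.

\begin{proposition}[Timers]\label{prop:timer}
Consider an interpolating run of a compressive rule, and a timer of any weight.
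\begin{enumerate}
\item[(a)] A dirty timer contributes at least $32^{-p}\ell\kappa^{1-p}m^{-p}$ to $\|\bm\beta^\infty\|_p^p$.
\item[(b)] In a clean timer, the lead reaches level $1/8$ in finite time, and the normalized residual lies in $[1/2,1]$ until then. The weak features never exceed level $1/32$.
\item[(c)] If $\kappa=\ell$ and the timer is clean, then $m\alpha^2\le1/8$.
\end{enumerate}
\end{proposition}

Write $S=\beta_\star$, and let $\rho_k$ be the normalized residual of hub equation $k$. Unlike residuals on block data, these can change sign: an equation that has been fitted resists further growth of the hub. The next proposition shows that no rule can use this resistance to move the hub back.

\begin{proposition}[The hub never decreases]\label{prop:monotone}
For every $\alpha>0$ and every compressive rule, $g_\star(t)>0$ for all $t$. Moreover, there are times $0<t_0\le t_1\le\dots\le t_n=\infty$ such that $0<\rho_k\le1$ before $t_k$ and $\rho_k\le0$ from $t_k$ on.
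\end{proposition}

The proof first shows that the residuals reach zero in the order of their weights. Whenever the negative terms of $g_\star$ cancel half of the positive ones, a heavily weighted equation therefore has a substantial negative contribution. That contribution relaxes faster than the positive ones can decay.

\begin{proposition}[Clean timers push the hub]\label{prop:push}
Consider an interpolating run of a compressive rule with $G$ clean timers, and let $U^2=\alpha^2+1/(8m)$. If $S^\infty\le1/4$, then
\begin{equation}\label{eq:push}
\frac G{16}\le m^2U^2\ln\Big(1+\frac{S^\infty}{U^2}\Big)+(m+n)S^\infty.
\end{equation}
\end{proposition}

Each clean timer provides a separate time interval in which one spoke climbs from level $1/16$ to level $1/8$. Subadditivity of $\psi_t$ charges this climb to the growth of the hub and to the retreat of earlier spokes. These are the two terms on the right of \eqref{eq:push}. With $n\asymp m\ln m$, either half of the timers are dirty or the hub reaches a constant value. Balancing the two costs gives our main result.

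\begin{theorem}\label{thm:lower}
Let $1<p<2$. For every sufficiently large $D$, there is a dataset with $D$ features such that every interpolating run of \eqref{eq:flow}, with any $\alpha>0$ and any compressive rule, satisfies
\[
\|\bm\beta^\infty\|_p^p\ge c_pB_p(D)\,\|\bopt\|_p^p.
\]
In particular, $\Rs_p(X,\bm y)\ge c_pB_p(D)$.
\end{theorem}

\subsubsection{A Matching Upper Bound}\label{sec:upper}
Theorem~\ref{thm:lower} is sharp, including its logarithmic factor.

\begin{theorem}\label{thm:upper}
Let $1<p<2$ and let $D$ be sufficiently large. For every dataset with $D$ features, there is an $\alpha>0$ for which GD, and smoothed sign descent with any sufficiently large constant $\varepsilon$, are interpolating and satisfy
\[
\|\bm\beta^\infty\|_p^p\le C_pB_p(D)\,\|\bopt\|_p^p.
\]
In particular, $\Rc_p(X,\bm y)\le C_pB_p(D)$.
\end{theorem}

The proof, in Appendix~\ref{app:B}, uses the GD potential of \citet{woodworth2020}. That potential is quadratic on coordinates below $\alpha^2$ and nearly linear above. We treat the two groups of coordinates separately, as in interpolation between $\ell_1$ and $\ell_2$, and choose $\alpha$ to balance them. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that access to all compressive rules improves the worst-case ratio of tuned GD by at most a constant factor.

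\subsubsection{Block Data and the KKT Error}\label{sec:block}
The results of this section are proved in Appendix~\ref{app:C}. For constant $\varepsilon$, block data already contain the worst case.

\begin{theorem}\label{thm:blocklower}
Let $1<p<2$. For every sufficiently large $D$, there are block data with $N=2$ examples and $D$ features such that $\Rc_p(X,\bm y)\ge c_pB_p(D)$.
\end{theorem}

One example is a timer, which is dirty unless $\varepsilon\ln(1/\alpha)$ is large. When that product is large, the other example is fitted to a constant extent by a single feature. A schedule avoids this conflict.

\begin{theorem}\label{thm:periodic}
Let $1<p<\infty$. There are periodic, piecewise constant schedules $\varepsilon_j(t)$, depending only on $p$ and $j$, with the following property. On every block dataset, the run with schedule $\varepsilon_j$ and $\alpha=1/j$ is interpolating, and its limit tends to $\bopt$ as $j\to\infty$. Hence $\Rs_p=1$ on block data. For $p=3/2$, the KKT error \eqref{eq:delta} also tends to zero.
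\end{theorem}

We combine two classical tools. The integral representation of fractional powers \citep[Chapter~V]{bhatia1997} writes $z^\gamma$ as a mixture of the functions $z/(z+\varepsilon)$. Averaging \citep{sanders2007} realizes the mixture by rapid switching. For $p=3/2$, the time spent at $\varepsilon$ approximates a truncated density proportional to $\varepsilon^{-1/2}$. The schedule is not confined to the interval considered by \citet{wang2024}.

Their Assumption~3.3 also bounds the initialization scale, by requiring
\begin{equation}\label{eq:alpha}
\alpha^2\le\frac{|y|}{18\|\bm x\|_1}\quad\text{for every example }(\bm x,y).
\end{equation}
Under this condition, our lower bounds carry over to their error measure.

\begin{corollary}\label{cor:kkt}
Let $p=3/2$, let $D$ be sufficiently large, and let $\alpha$ satisfy \eqref{eq:alpha}. On the data of Theorem~\ref{thm:lower}, every interpolating run of a compressive rule has $\delta\ge1/12$. On the data of Theorem~\ref{thm:blocklower}, every constant $\varepsilon$ gives $\delta\ge1/12$.
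\end{corollary}

To put this number in scale, on both datasets the gradient of $\frac23\|\cdot\|_{3/2}^{3/2}$ at $\bopt$ tends to zero in every coordinate, uniformly, as $D\to\infty$.

\paragraph{Extension to Other Exponents}
The same construction, with $\kappa=1$ and $n=m^2$, also excludes every finite exponent above two.

\begin{corollary}\label{cor:allp}
For $2<p<\infty$, Theorem~\ref{thm:lower} holds with $D^{1-2/p}$ in place of $B_p(D)$. Consequently, for $1\le p<\infty$, the ratio $\Rs_p$ is bounded over all datasets if and only if $p\in\{1,2\}$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to constants, how closely tuning the stability constant can bring smoothed sign descent to the minimum of its $\ell_{3/2}$ potential. Schedules remove the error on block data. With a constant $\varepsilon$, or with overlapping examples, the worst-case ratio is $\Theta(D^{1/6}/\sqrt{\ln D})$, the same as for tuned GD.

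Our results concern continuous time and updates without momentum. The dataset of Theorem~\ref{thm:blocklower} has polynomially bounded scales, but that of Theorem~\ref{thm:lower} uses weights spanning a ratio $\exp(\Theta(n\ln n))$. Whether schedules help on well-conditioned data is open. So are the sharp exponent for $p>2$ and the case $p=\infty$.

\begin{thebibliography}{99}
\bibitem[Bhatia(1997)]{bhatia1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Chou et~al.(2023)]{chou2023}
H.-H. Chou, J.~Maly, and D.~St\"oger. How to induce regularization in linear models: A guide to reparametrizing gradient flow. arXiv:2308.04921, 2023.

\bibitem[Fan and Szepesv\'ari(2026)]{fan2026}
C.~Fan and C.~Szepesv\'ari. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

\bibitem[Gronich and Vardi(2026)]{gronich2026}
E.~Gronich and G.~Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

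\bibitem[Gunasekar et~al.(2018)]{gunasekar2018}
S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

\bibitem[Jacobs and Burkholz(2026)]{jacobs2026b}
T.~Jacobs and R.~Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.

\bibitem[Jacobs et~al.(2026)]{jacobs2026a}
T.~Jacobs, C.~Zhou, and R.~Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.

\bibitem[Sanders et~al.(2007)]{sanders2007}
J.~A. Sanders, F.~Verhulst, and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, second edition, 2007.

\bibitem[Vardi and Shamir(2021)]{vardi2021}
G.~Vardi and O.~Shamir. Implicit regularization in ReLU networks with the square loss. In \emph{COLT}, 2021.

\bibitem[Wang and Klabjan(2024)]{wang2024}
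S.~Wang and D.~Klabjan. A mirror descent perspective of smoothed sign descent. arXiv:2410.14158, 2024. Conference version in \emph{UAI}, PMLR 286:4515--4542, 2025. Statement numbers refer to the 2024 version.

\bibitem[Wang et~al.(2026)]{xwang2026}
X.~Wang, C.~Cao, Y.~Song, R.~Bi, and P.~Yu. Stability annealing selects the implicit bias of smoothed sign descent: A rate-indexed barrier path on separable data. arXiv:2607.06013, 2026.

\bibitem[Wilson et~al.(2017)]{wilson2017}
A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht. The marginal value of adaptive gradient methods in machine learning. In \emph{NeurIPS}, 2017.

\bibitem[Wind et~al.(2023)]{wind2023}
J.~S. Wind, V.~Antun, and A.~C. Hansen. Implicit regularization in AI meets generalized hardness of approximation in optimization: Sharp results for diagonal linear networks. arXiv:2307.07410, 2023.

\bibitem[Woodworth et~al.(2020)]{woodworth2020}
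B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. In \emph{COLT}, 2020.

\bibitem[Zhang and Louis(2025)]{zhang2025}
S.~Zhang and A.~Louis. Closed-form $\ell_r$ norm scaling with data for overparameterized linear regression and diagonal linear networks under $\ell_p$ bias. arXiv:2509.21181, 2025.
\end{thebibliography}

\appendix
\section{Proof of Results in Section~\ref{sec:lower}}\label{app:A}
\textbf{Notation.} Solutions are locally Lipschitz, and relations involving derivatives hold almost everywhere. We write $\psi$ for $\psi_t$. Since $\psi(z)/z$ is non-increasing, for $a,b\ge0$ and $\lambda\ge1$ we have
\begin{equation}\label{eq:sub}
\psi(\lambda a)\le\lambda\psi(a),\qquad \psi(a+b)\le\psi(a)+\psi(b).
\end{equation}
Together with monotonicity and oddness, this makes $\psi$ Lipschitz with constant $\sup_{z>0}\psi(z)/z$.

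\begin{lemma}\label{lem:basic}
The following hold for every compressive rule and every $\alpha>0$.
\begin{enumerate}
\item[(i)] System \eqref{eq:flow} has a unique solution on $[0,\infty)$. All weights stay positive, and features with equal columns have equal weights.
\item[(ii)] If $g_i\ge g_j$ on $[0,T]$, then $u_i\ge u_j$ and $v_i\le v_j$ on $[0,T]$.
\item[(iii)] If $g_i\ge0$ on $[0,T]$, then on this interval $v_i\le\alpha\le u_i$ and
\[
2u_i\psi(u_ig_i)\le\beta_i'\le4u_i\psi(u_ig_i),\qquad u_i^2-\alpha^2\le\beta_i\le2(u_i^2-\alpha^2).
\]
At any time when $g_i\le0$, we have $-\beta_i'\ge-(u_i^2)'=2u_i\psi(u_i|g_i|)$.
\item[(iv)] Suppose an example $(\bm x,y)$ has $\bm x\ge\bm0$ and $y>0$, and shares no feature with another example. Then its residual $r$ is non-negative and non-increasing. For $x_i>0$, the limit $\beta_i^\infty$ exists and $0\le\beta_i^\infty-\beta_i(t)\le r(t)/x_i$. If $\inf_t\psi_t(z)>0$ for every $z>0$, then $r\to0$.
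\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector field is measurable in time and locally Lipschitz in $\bm w$, which gives local existence and uniqueness. The loss does not increase, so $\bm g$ is bounded. Hence $|w_i'|\le C|w_i|$ on each bounded time interval. This gives global existence and positivity. Equality of weights for equal columns follows from uniqueness.

(ii) We have $(u_j-u_i)'\le\psi(u_jg_j)-\psi(u_ig_j)\le C|u_j-u_i|$. Gr\"onwall's inequality for the positive part of $u_j-u_i$ gives $u_j\le u_i$. The argument for $v_i-v_j$ is the same.

(iii) We have $\beta_i'=2u_i\psi(u_ig_i)+2v_i\psi(v_ig_i)$, and the first term is $(u_i^2)'$. If $g_i\ge0$ on $[0,T]$, then $u_i$ is non-decreasing and $v_i$ is non-increasing, so the second term lies between zero and the first. Integration gives the bounds on $\beta_i$. If $g_i\le0$, both terms are non-positive.

(iv) The features of this example form a closed subsystem, in which every state with $r=0$ is an equilibrium. By uniqueness, $r\ge0$. By (iii), each $\beta_i$ is non-decreasing, which gives the monotonicity of $r$ and the bound on the remaining motion. If $r\ge r_0>0$ for all time, then $u_i'\ge\inf_t\psi_t(\alpha x_ir_0)$. When this infimum is positive, it contradicts $u_i^2\le\alpha^2+y/x_i$.
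\end{proof}

\subsection{Proof of Proposition~\ref{prop:timer}}
\begin{proof}
Lemma~\ref{lem:basic}(iv) applies to the timer, whose normalized residual is $1-m\beta_{\mathrm{lead}}-m\kappa\beta_{\mathrm{weak}}$. In particular, each of its features has $\beta_i$ non-decreasing and $h_i\le m\beta_i\le2h_i$.

(a) Each of the $\kappa\ell$ weak features has limit greater than $1/(32m\kappa)$.

(b) We have $h_{\mathrm{weak}}\le m\kappa\beta_{\mathrm{weak}}\le1/32$ at all times. Since $m\beta_{\mathrm{lead}}^\infty\ge31/32$, the lead eventually exceeds level $1/8$. Until it reaches that level, the normalized residual is at least $1-1/4-1/32>1/2$.

(c) Write $u=u_{\mathrm{lead}}$ and $g=g_{\mathrm{lead}}$, so that $g_{\mathrm{weak}}=g/\ell$. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:sub} with $\lambda=\ell u/\alpha$,
\[
\beta_{\mathrm{weak}}'\ge2\alpha\,\psi(\alpha g/\ell)\ge\frac{2\alpha^2}{\ell u}\psi(ug)\ge\frac{\alpha^2}{2\ell u^2}\beta_{\mathrm{lead}}'.
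\]
Also $u^2\le\alpha^2+1/m$. If $m\alpha^2>1/8$, then $\alpha^2/u^2\ge1/9$, so $\ell\beta_{\mathrm{weak}}^\infty\ge\beta_{\mathrm{lead}}^\infty/18$. For $\kappa=\ell$, the weak share is then at least $1/19$, and the timer is dirty.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:monotone}}
For $k=0,\dots,n$, put $z_k=m\beta_k$ and $f_k=M_k\rho_k$. Put $x_0=1$ and $x_k=m$ for $k\ge1$. The hub system satisfies
\[
\rho_k=1-S-z_k,\qquad g_k=x_kf_k,\qquad g_\star=F:=\sum_{k=0}^nf_k.
\]

\begin{proof}
We have $F(0)>0$. Let $T\in(0,\infty]$ be the first zero of $F$, with $T=\infty$ if there is none. We work on $[0,T)$, where $S'\ge0$, and show in four steps that $T=\infty$.

\textbf{Step 1.} A residual that has reached zero does not become positive again.

Whenever $\rho_k>0$, we have $z_k'\ge0$ and hence $\rho_k'\le0$. Thus $\max\{\rho_k,0\}$ is non-increasing. Let $t_k$ be the first zero of $\rho_k$ in $[0,T)$, or $T$ if there is none. Call $k$ \emph{active} before $t_k$ and \emph{finished} from $t_k$ on. Then
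\begin{equation}\label{eq:balance}
P:=\sum_{j\text{ active}}f_j=F+\sum_{i\text{ finished}}|f_i|.
\end{equation}
Since $F>0$, some index is active. For active $j$, Lemma~\ref{lem:basic}(iii) gives $\alpha^2\le u_j^2\le\alpha^2+z_j/m$. As $z_i\le mu_i^2$ for every $i$, we obtain
\begin{equation}\label{eq:uj}
j\text{ active and }z_j\le z_i\quad\Longrightarrow\quad u_j^2\le u_i^2+\alpha^2.
\end{equation}

\textbf{Step 2.} The indices finish in order.

Fix $i<j$ and work on $[0,\min\{t_i,t_j\})$. Let $H=3\rho_i-\rho_j$, so that $H(0)=2$. Whenever $H\ge0$,
\[
g_i\ge M_i\rho_i\ge\Gamma^2M_j\rho_j/3\ge2g_j.
\]
Up to the first zero of $H$, Lemma~\ref{lem:basic}(ii) therefore gives $z_i\ge z_j$, that is, $\rho_i\le\rho_j$.

Now consider any time at which $\rho_j/3<\rho_i<\rho_j$. Then \eqref{eq:uj} and $u_i\ge\alpha$ give $u_j\le\sqrt2\,u_i$, so $u_ig_i\ge u_jg_j$. By Lemma~\ref{lem:basic}(iii),
\[
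z_i'\ge2mu_i\psi(u_ig_i)\ge\sqrt2\,mu_j\psi(u_jg_j)\ge z_j'/3.
\]
Hence $H'=-2S'-3z_i'+z_j'\le0$ at such times. Since $\rho_j>0$, the function $H$ can pass from zero to positive values only through this region. So $H\le0$ after its first zero, and $\rho_i\le\rho_j$ holds on the whole interval. If $t_j<t_i$, continuity would give $\rho_i(t_j)\le0$, a contradiction. Thus $t_i\le t_j$.

\textbf{Step 3.} If $i$ is finished and $j$ is active, then $u_j\le3nu_i$.

We first show that $u_i\ge\alpha/(2n)$ throughout $[0,T)$. Suppose $u_i(\tau)=\alpha/n$ at some time $\tau$. Then $i$ is finished at $\tau$, and $u_i\le\alpha/n$ afterwards. At times $t\ge\tau$, every active $j$ has $j>i$, so $x_j=m\ge x_i$ and $u_j\ge\alpha\ge u_i$. By \eqref{eq:balance} and \eqref{eq:sub},
\[
u_i|g_i|\le\sum_{j\text{ active}}u_jg_j,\qquad\text{and hence}\qquad |u_i'|\le\sum_{j\text{ active}}u_j'.
\]
If $j$ is active at $t\ge\tau$, then
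\[
m\big(u_j(t)^2-\alpha^2\big)\le z_j(t)\le1-S(t)\le1-S(\tau)\le z_i(\tau)\le m\alpha^2/n^2,
\]
so $\alpha\le u_j(t)\le\alpha+\alpha/(2n^2)$. There are at most $n$ such indices. Therefore $u_i$ decreases by at most $\alpha/(2n)$ after $\tau$, as required.

For finished $i$ and active $j$ we have $z_j<1-S\le z_i$. Now \eqref{eq:uj} gives $u_j^2\le(1+4n^2)u_i^2\le9n^2u_i^2$.

\textbf{Step 4.} The function $F$ does not reach zero.

Suppose $T<\infty$. In this step, $C$ may depend on the data, the run and $T$. On $[0,T)$ we have $S'\le CF$, $|z_k'|\le C|f_k|$ and
\[
F'=-\Big(\sum_kM_k\Big)S'-\sum_kM_kz_k'.
\]
If $P\le2F$, then \eqref{eq:balance} gives $|f_k|\le2F$ for all $k$, so $F'\ge-CF$.

If $P>2F$, then \eqref{eq:balance} gives a finished index $i$ with $|f_i|\ge P/(2n)$. For every active $j$, Step~3 yields $u_jg_j\le6mn^2u_i|g_i|$. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:sub},
\[
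z_j'\le4m\cdot3nu_i\cdot6mn^2\,\psi(u_i|g_i|)\le36mn^3|z_i'|.
\]
There are at most $n$ active indices, and each has $M_j\le M_i/\Gamma^2$ by Step~2. Since $\Gamma^2\ge36mn^4$,
\[
\sum_{j\text{ active}}M_jz_j'\le M_i|z_i'|.
\]
All finished indices have $z_k'\le0$. Thus $\sum_kM_kz_k'\le0$, and again $F'\ge-CF$.

It follows that $F(T)\ge F(0)e^{-CT}>0$, a contradiction. So $T=\infty$. Steps~1 and~2 give the remaining claims, with $t_n=\infty$ because some index is always active.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:push}}
\begin{proof}
Note that a feature has level $1/8$ exactly when its weight $u_i$ equals $U$.

\textbf{Step 1.} Each spoke climbs past level $1/8$ and then loses little.

Before $t_k$, the level $h_k$ is non-decreasing and $z_k\le2h_k$. As $t\uparrow t_k$ we have $\rho_k\to0$; when $t_k=\infty$, this holds because the run is interpolating. Since $S\le1/4$, the level $h_k$ tends to a value of at least $3/8$. Let $a_k<b_k<t_k$ be the first times at which $h_k$ equals $1/16$ and $1/8$, respectively. On $[0,b_k]$ we have $z_k\le1/4$, and hence $\rho_k\ge1/2$.

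If $t_k<\infty$, then $h_k$ is non-increasing after $t_k$. For $t\ge t_k$, Lemma~\ref{lem:basic}(iii) and $\rho_k(t)\le0=\rho_k(t_k)$ give
\begin{equation}\label{eq:retreat}
h_k(t_k)-h_k(t)\le z_k(t_k)-z_k(t)\le S(t)-S(t_k)\le S^\infty.
\end{equation}
In particular, every finished index has $h_k\ge3/8-1/4$, that is, $u_k\ge U$.

\textbf{Step 2.} If timer $k$ is clean, then $b_i<a_k$ for all $i<k$.

Let $c_k$ be the first time its lead reaches level $1/8$. By Proposition~\ref{prop:timer}(b), on $[0,c_k]$,
\[
g_{\mathrm{weak}}\ge\frac m\ell\cdot\frac{\Gamma M_k}2\ge mM_k\ge g_k.
\]
Lemma~\ref{lem:basic}(ii) gives $h_k\le h_{\mathrm{weak}}\le1/32$ there, so $c_k<a_k$. For $i<k$, on $[0,b_i]$,
\[
g_i\ge M_i/2\ge\Gamma^2M_k/2\ge m\Gamma M_k\ge g_{\mathrm{lead}}.
\]
The same lemma gives $h_{\mathrm{lead}}\le h_i$ there, so $b_i\le c_k$.

Thus the $G$ intervals $[a_k,b_k]$ belonging to clean timers are disjoint and lie in $[b_0,\infty)$.

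\textbf{Step 3.} We bound the climb on these intervals.

Let timer $j$ be clean. On $[a_j,b_j]$ we have $u_j\le U$ and $0<f_j\le P$. By \eqref{eq:balance} and \eqref{eq:sub},
\[
h_j'=2mu_j\psi(mu_jf_j)\le2mU\psi(mUF)+\sum_{k\text{ finished}}2mU\psi(mU|f_k|).
\]
Since $u_\star^2\le\alpha^2+1/4\le m^2U^2$, we may use \eqref{eq:sub} with $\lambda=mU/u_\star$ to get
\[
2mU\psi(mUF)\le2m^2U^2\frac{\psi(u_\star F)}{u_\star}=m^2U^2(\ln u_\star^2)'.
\]
For finished $k$, the bound $u_k\ge U$ and \eqref{eq:sub} with $\lambda=m/x_k$ give
\[
2mU\psi(mU|f_k|)\le\frac m{x_k}\,2mu_k\psi(u_k|g_k|)=\frac m{x_k}|h_k'|.
\]
The integral of $h_j'$ over $[a_j,b_j]$ is $1/16$. We sum over the clean timers and extend the integrals of the non-negative upper bounds to $[b_0,\infty)$. Using \eqref{eq:retreat} and $\sum_km/x_k=m+n$, we obtain
\[
\frac G{16}\le m^2U^2\ln\frac{(u_\star^\infty)^2}{u_\star(b_0)^2}+(m+n)S^\infty.
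\]
On $[0,b_0]$ all indices are active, so $g_\star\ge f_0=g_0$. Hence $u_\star(b_0)\ge u_0(b_0)=U$. Finally, $(u_\star^\infty)^2\le\alpha^2+S^\infty\le U^2+S^\infty$. This proves \eqref{eq:push}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
For large $m$, choose
\begin{equation}\label{eq:params}
n=\lceil17m\ln m\rceil,\qquad \kappa=\ell=\Big\lceil\big(m^{p-1}/\ln m\big)^{1/(2-p)}\Big\rceil.
\end{equation}
We claim that in every interpolating run,
\begin{equation}\label{eq:dichotomy}
\text{at least $n/2$ timers are dirty,}\qquad\text{or}\qquad S^\infty>1/128.
\end{equation}
Suppose both fail. Then $G\ge n/2$, and Proposition~\ref{prop:timer}(c) gives $1/(8m)\le U^2\le1/(4m)$. Proposition~\ref{prop:push} yields
\[
\frac n{32}\le\frac m4\ln\Big(1+\frac m{16}\Big)+\frac n{64}.
\]
Hence $n\le16m\ln m$, contradicting \eqref{eq:params}.

By \eqref{eq:dichotomy}, Proposition~\ref{prop:timer}(a) and \eqref{eq:opt},
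\begin{equation}\label{eq:ratio}
\frac{\|\bm\beta^\infty\|_p^p}{\|\bopt\|_p^p}\ge\min\Big\{\frac{\ell\kappa^{1-p}}{6\cdot32^p},\ \frac{m^p}{3\cdot128^p\,n}\Big\}.
\end{equation}
Under \eqref{eq:params}, both terms have order $m^{p-1}/\ln m$. The number of features is
\[
D_m\asymp n\ell^2\asymp(m/\ln m)^{p/(2-p)}.
\]
Therefore $m^{p-1}/\ln m=(m/\ln m)^{p-1}(\ln m)^{p-2}\asymp B_p(D_m)$. For a given large $D$, take the largest $m$ with $D_m\le D$ and append $D-D_m$ zero columns. This changes neither norm, and $D\asymp D_m$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:upper}}\label{app:B}
Let $q(z)=\int_0^{|z|}\operatorname{arcsinh}(s)\,ds$, so that $q(z)\asymp|z|\ln(1+|z|)$. The variational description in the next lemma is due to \citet{woodworth2020}. We include the argument because we also need convergence for finite $\varepsilon$.

\begin{lemma}\label{lem:gd}
Fix the data and $\alpha>0$. GD converges to the minimizer $\bm\beta^{\mathrm{GD}}$ of $\sum_iq(\beta_i/(2\alpha^2))$ subject to $X\bm\beta=\bm y$. Smoothed sign descent is interpolating for all sufficiently large constant $\varepsilon$, and its limit tends to $\bm\beta^{\mathrm{GD}}$ as $\varepsilon\to\infty$.
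\end{lemma}

\begin{proof}
After rescaling time, the dynamics are $w_i'=-\partial_iL/(1+\mu|\partial_iL|)$ with $\mu=1/\varepsilon$, and $\mu=0$ gives GD. All unmarked norms below are Euclidean. Let $\sigma$ be the least nonzero singular value of $X$. Since $\bm r$ lies in the range of $X$, we have $\|\bm g\|\ge\sigma\|\bm r\|$.

Consider a region where $u_i^2+v_i^2\ge\alpha^2$ for all $i$ and $\mu\|\nabla L\|_\infty\le1$. There we have $\|\nabla L\|\ge\alpha\sigma\|\bm r\|$, $-L'\ge\frac12\|\nabla L\|^2$ and $\|\bm w'\|\le\|\nabla L\|$. As long as $\bm r\neq\bm 0$, it follows that
\begin{equation}\label{eq:pl}
-\|\bm r\|'\ge\frac{\|\nabla L\|^2}{\|\bm r\|}\ge\max\big\{\alpha\sigma\|\bm w'\|,\ \alpha^2\sigma^2\|\bm r\|\big\}.
\end{equation}

For $\mu=0$, we have $\bm u=\alpha\exp(X^\top\bm\nu)$ and $\bm v=\alpha\exp(-X^\top\bm\nu)$ with $\bm\nu(t)=\int_0^t\bm r$. Thus $u_i^2+v_i^2\ge2\alpha^2$, and \eqref{eq:pl} holds throughout. The trajectory has finite length and converges to a point $\bar{\bm w}$ with zero residual. The vector $\operatorname{arcsinh}(\bm\beta/(2\alpha^2))=2X^\top\bm\nu$ stays in the row space of $X$. In the limit, this is the optimality condition of the stated strictly convex problem.

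Take any $d>0$ small enough that $u_i^2+v_i^2\ge\alpha^2$ on the ball of radius $3d$ around $\bar{\bm w}$. Choose a time at which GD satisfies $\|\bm w-\bar{\bm w}\|<d$ and $\|\bm r\|<\alpha\sigma d$. For small $\mu$, the same inequalities hold at that time by continuous dependence, and $\mu\|\nabla L\|_\infty\le1$ on the ball. By \eqref{eq:pl}, the subsequent path inside the ball has length less than $d$. So the path never leaves the ball, and it converges with zero residual to a point within $2d$ of $\bar{\bm w}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Here $C$ depends only on $p$. Put $Q=D^{(2-p)/p}\ln^2D$, and choose $\alpha$ so that $\|\bopt\|_p^p=(2\alpha^2)^pQ$. Let $\zeta_i=|\beta_i^{\mathrm{GD}}|/(2\alpha^2)$. Since $q(z)\le C|z|^p$ for $1<p<2$, Lemma~\ref{lem:gd} gives
\[
\sum_i\zeta_i\ln(1+\zeta_i)\le CQ.
\]
The coordinates with $\zeta_i\le1$ therefore satisfy $\sum\zeta_i^2\le CQ$. By H\"older's inequality,
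\[
\sum_{\zeta_i\le1}\zeta_i^p\le CD^{1-p/2}Q^{p/2}.
\]
Every coordinate satisfies $\zeta_i\le Z:=CQ/\ln Q$. The function $z^{p-1}/\ln(1+z)$ is continuous on $[1,\infty)$ and eventually increases to infinity, so it is at most $CZ^{p-1}/\ln Z$ on $[1,Z]$. Hence
\[
\sum_{\zeta_i>1}\zeta_i^p\le CQ\,\frac{Z^{p-1}}{\ln Z}\le C\frac{Q^p}{(\ln Q)^p}.
\]
Adding the two bounds and dividing by $Q$ gives
\[
\frac{\|\bm\beta^{\mathrm{GD}}\|_p^p}{\|\bopt\|_p^p}\le C\Big(\frac DQ\Big)^{1-p/2}+C\frac{Q^{p-1}}{(\ln Q)^p}\le CB_p(D).
\]
By Lemma~\ref{lem:gd}, twice this bound holds for all sufficiently large $\varepsilon$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:block}}\label{app:C}
\subsection{Proof of Theorem~\ref{thm:blocklower}}
\begin{proof}
Use the parameters \eqref{eq:params}. The first example has weight $32n\ell$. It is obtained from the timer \eqref{eq:timer} by replacing each feature with $n$ copies and dividing all coefficients by $n$. Its features evolve exactly like those of an ordinary timer of weight $32\ell$, so Proposition~\ref{prop:timer} applies, with the cost in (a) multiplied by $n$. The second example has weight $1$ and uses a new hub and $n$ new spokes:
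\[
\beta_\star+\frac mn\sum_{i=1}^n\beta_i=1.
\]
These are block data with $\Theta(n\ell^2)$ features. Setting the leads and spokes to $1/m$ shows that \eqref{eq:opt} holds. Every constant $\varepsilon$ gives an interpolating run, by Lemma~\ref{lem:basic}(iv).

We claim that the timer is dirty or $\beta_\star^\infty>1/4$. Suppose neither holds. Let $U^2=\alpha^2+1/(8m)$ and $\Lambda=\ln(U/\alpha)$. Proposition~\ref{prop:timer}(c) gives $2U\le m^{-1/2}$ and $\Lambda\ge\frac12\ln2>\frac13$. For any feature with $g_i>0$, the dynamics can be written as
\begin{equation}\label{eq:time}
1=u_i'+\frac{\varepsilon}{g_i}(\ln u_i)'.
\end{equation}

Let $c$ be the first time the lead reaches level $1/8$, and let $\tilde u=u_{\mathrm{weak}}(c)$. On $[0,c]$ we have $g_{\mathrm{weak}}\ge16m$. Also $U^2-\tilde u^2\ge3/(32m)$, so $U-\tilde u\ge3/(32\sqrt m)$. Integrating \eqref{eq:time} for the lead and for a weak feature gives
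\[
U-\alpha\le c\le\tilde u-\alpha+\frac{\varepsilon\Lambda}{16m}.
\]
Therefore $\varepsilon\Lambda\ge1$.

In the second example, the spokes have $m\beta_i^\infty\ge3/4$, so they first reach level $1/8$ at a finite time $b$. On $[0,b]$ the residual lies in $[1/2,1]$. Hence $g_i\le m/n$ for the spokes, while $g_\star\ge1/2$ and $u_\star\le1$. Integrating \eqref{eq:time} for a spoke and for the hub gives
\[
\frac nm\,\varepsilon\Lambda\le b\le1+2\varepsilon\ln\frac1\alpha\le1+2\varepsilon\Lambda+\varepsilon\ln(8m)\le\varepsilon\Lambda\big(3+3\ln(8m)\big).
\]
For large $m$, this contradicts $n\ge17m\ln m$ and proves the claim.

The claim implies \eqref{eq:ratio}. The dimension count at the end of the proof of Theorem~\ref{thm:lower} completes the argument.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}
\begin{proof}
Negating an example leaves the loss unchanged, and negating a column exchanges $u_i$ and $v_i$. We may therefore assume that all labels and nonzero entries are positive, so that Lemma~\ref{lem:basic}(iv) applies to each example.

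\textbf{Step 1.} We approximate a power by a mixture.

Let $\gamma=1/(2p-1)\in(0,1)$. For $z>0$,
\[
z^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac z{z+\varepsilon}\,\varepsilon^{\gamma-1}\,d\varepsilon.
\]
The integral converges uniformly for $z$ in compact subsets of $(0,\infty)$. For each $j\ge2$, we truncate it, take a Riemann sum and normalize. This gives finitely many $e_{jk}>0$ and $\omega_{jk}>0$ with $\sum_k\omega_{jk}=1$, and a number $K_j>0$, such that
\[
\bar\psi_j(z):=\sum_k\omega_{jk}\frac z{|z|+e_{jk}}\qquad\text{satisfies}\qquad
\Big|\frac{\bar\psi_j(z)}{K_jz^\gamma}-1\Big|\le\frac1j\quad\text{on }[j^{-3},j].
\]
The rule $\bar\psi_j$ is compressive.

\textbf{Step 2.} The limit under $\bar\psi_j$, with $\alpha=1/j$, tends to $\bopt$.

Fix an example $(\bm x,y)$ and consider its features, for which $x_i>0$. For large $j$, let $\tau_j$ be the first time its residual equals $1/j$. Since $j^{-2}\le u_i^2\le j^{-2}+y/x_i$, we have $u_ix_ir\in[j^{-3},j]$ on $[0,\tau_j]$ when $j$ is large. Integrating $(u_i^{1-\gamma})'$ gives
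\[
u_i(\tau_j)^{1-\gamma}=j^{\gamma-1}+\big(1+O(1/j)\big)x_i^\gamma R_j,\qquad R_j=(1-\gamma)K_j\int_0^{\tau_j}r^\gamma\,dt.
\]
The number $R_j$ does not depend on $i$, and it is bounded in $j$ because $u_i$ is. We also have $v_i\le1/j$, and $\beta_i$ moves by at most $1/(jx_i)$ after $\tau_j$. Since $2\gamma/(1-\gamma)=1/(p-1)$,
\[
\beta_i^\infty=R_j^{2/(1-\gamma)}x_i^{1/(p-1)}+o(1).
\]
The constraint $\sum_ix_i\beta_i^\infty=y$ now gives
\begin{equation}\label{eq:blockopt}
\beta_i^\infty\longrightarrow\frac{y\,x_i^{1/(p-1)}}{\sum_kx_k^{p/(p-1)}}.
\end{equation}
By the equality case of H\"older's inequality, the right side is $\beta_i^{\mathrm{opt}}$.

\textbf{Step 3.} We realize the mixture by a schedule that does not depend on the data.

Let $\mathcal D_j$ be the class of block datasets with at most $j$ features whose labels and nonzero entries lie in $[1/j,j]$. Every fixed dataset belongs to $\mathcal D_j$ for large $j$. On this class $u_i\le1+j$, and under $\bar\psi_j$ we have $u_i'\ge\bar\psi_j(j^{-3})$ while the residual of the example containing $i$ exceeds $1/j$. So all residuals are at most $1/j$ at time $T_j=(1+j)/\bar\psi_j(j^{-3})$.

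Let $\varepsilon_j(t)$ have period $\eta$ and take the value $e_{jk}$ for a fraction $\omega_{jk}$ of each period. All weights move at speed at most one, so until $T_j$ both the scheduled run and the mixed run stay in a fixed bounded set. There the finitely many vector fields are bounded and Lipschitz, uniformly over $\mathcal D_j$. Over one period, each run moves by $\eta$ times the mixed vector field at its starting point, up to $O(\eta^2)$. By the discrete Gr\"onwall inequality, the runs differ by $O(\eta)$ at $T_j$, with a constant depending only on $j$ and $p$.

Choose $\eta$ so that their parameters $\beta_i(T_j)$ differ by at most $j^{-3}$ throughout $\mathcal D_j$. The scheduled run then has residuals at most $2/j$ at $T_j$. By Lemma~\ref{lem:basic}(iv), it is interpolating, and the limits of the two runs differ by at most $j^{-3}+3/(jx_i)$ in coordinate $i$. Hence \eqref{eq:blockopt} also holds for the scheduled runs.

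Finally, let $p=3/2$. Since $v_i\le\alpha\to0$, we have $\phi_i\to(\beta_i^{\mathrm{opt}})^{1/2}$. By \eqref{eq:blockopt}, this limit is proportional to $x_i$ within each example. It lies in the row space of $X$, so $\delta\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:kkt}}
\begin{proof}
On both datasets, each $u_i$ is bounded and eventually monotone. Since $v_i^2=u_i^2-\beta_i$, all weights converge. The error $\delta$ is the length of the projection of $\bm\phi$ onto $\ker X$. Applied to a timer, \eqref{eq:alpha} gives $\alpha^2\le1/(18m\ell)$.

Every spoke and lead has level at most $1$ at all times and a non-negative limit $\beta_i^\infty$. For the hub system, the second fact follows from $z_k^\infty=1-S^\infty=z_n^\infty\ge0$, since $t_n=\infty$. Thus $|\phi_i|\le m^{-1/2}$ for these features.

Suppose first that $\beta_\star^\infty>1/128$. The vector with entry $1$ at the hub and $-1/m$ at each spoke lies in $\ker X$. Hence
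\[
\delta\ge\frac{128^{-1/2}-\alpha-(m+n)m^{-3/2}}{\sqrt{1+(m+n)/m^2}}.
\]
As $m\to\infty$, the right side tends to $128^{-1/2}>1/12$, uniformly in the permitted $\alpha$.

Otherwise there are at least $n/2$ dirty timers, where we count the first example of Theorem~\ref{thm:blocklower} as $n$ copies. A weak feature of a dirty timer has $(u_i^\infty)^2-\alpha^2\ge\beta_i^\infty/2\ge1/(64m\ell)$. With the bound on $\alpha$, this gives $\phi_i\ge1/(40\sqrt{m\ell})$. For each such timer, take the vector with entry $-1$ at its lead and $1/\ell$ at each of its $\ell^2$ weak features. These vectors lie in $\ker X$, are orthogonal, and have norm $\sqrt2$. For large $m$, therefore,
\[
\delta^2\ge\frac n{4m}\Big(\frac{\sqrt\ell}{40}-1\Big)^2,
\]
which tends to infinity.

The remark after the corollary follows from \eqref{eq:opt}, since $|\beta_i^{\mathrm{opt}}|^{1/2}\le(3nm^{-3/2})^{1/3}\to0$.
\end{proof}

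\subsection{Proof of Corollary~\ref{cor:allp}}
\begin{proof}
For $p>2$, use the dataset \eqref{eq:hub}--\eqref{eq:timer} with $n=m^2$, $\kappa=1$ and $\ell=\lceil m^{p-2}\rceil$. If \eqref{eq:dichotomy} failed, Proposition~\ref{prop:push} and $\ln(1+s)\le s$ would give
\[
\frac n{32}\le(m^2+m+n)S^\infty\le\frac{3n}{128},
\]
which is false. So \eqref{eq:dichotomy} and \eqref{eq:ratio} hold. Both terms in \eqref{eq:ratio} have order $m^{p-2}$, and the number of features has order $m^p$. Appending zero columns gives the bound $c_pD^{1-2/p}$ for all large $D$.

Together with Theorem~\ref{thm:lower}, this shows that $\Rs_p$ is unbounded for $p\notin\{1,2\}$. \citet[Theorem~2]{woodworth2020} show that $\|\bm\beta^{\mathrm{GD}}\|_1$ tends to the least $\ell_1$ norm of an interpolator as $\alpha\to0$, and that $\|\bm\beta^{\mathrm{GD}}\|_2$ tends to the least $\ell_2$ norm as $\alpha\to\infty$. By Lemma~\ref{lem:gd}, $\Rs_1=\Rs_2=1$ on every dataset.
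\end{proof}

\end{document}
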